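# On the Dimension-Free Oracle Complexity of Gradient Descent with Virtual Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Interpolation-based gradient methods for empirical risk minimization query the loss gradient at virtual data points outside the training set. Their known advantage over stochastic gradient methods requires the data dimension to be at most polylogarithmic in the sample size. We determine what virtual queries can achieve when the dimension is unrestricted. We assume that the $k$th data derivatives of the gradient have nuclear norm $O(k!/\sigma^k)$, which holds with dimension-free constants for least squares, logistic regression, and analytic neural networks with bounded parameters. The optimal randomized oracle complexity is then $\varepsilon^{-1/(1+h)+o(1)}$ for strongly convex losses and $\varepsilon^{-2-1/(1+h)+o(1)}$ for non-convex losses. Here $h=h(\sigma)\in(0,1]$ is a planar harmonic measure, equal to $1$ when $\sigma\ge1$. The optimal deterministic exponents are $1/(2h)$ and $2+1/h$. On the same class, algorithms that query only training points cannot improve on the classical exponents $1$ and $3$. The improvement also disappears if the nuclear norm is replaced by the Frobenius norm, or if only finitely many derivatives are bounded.

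## I. Introduction

Empirical risk minimization (ERM) seeks a minimizer of $F(\theta)=\frac1n\sum_{i=1}^n f(x^{(i)};\theta)$, where $x^{(i)}\in\mathbb R^d$ and $\theta\in\mathbb R^p$. The oracle complexity of a method [1] counts its evaluations of $\nabla_\theta f$. For large $n$, the benchmarks are the $O(\varepsilon^{-1})$ bound of stochastic gradient descent (SGD) for strongly convex losses and the $O(\varepsilon^{-3})$ bound of SPIDER [3] for non-convex losses. Both are optimal for general stochastic oracles [2], [4], and neither depends on $d$.

Jadbabaie, Makur, and Shah [5] observed that a gradient which is smooth in the data can be queried at *virtual* points and then interpolated. Their method improves on SGD when $d=O(\log\log n)$. Lee, Lu, and Makur [6] extended the range to $d=O(\log^\gamma n)$ with $\gamma<1/2$. For Hölder smoothness of order $\ell\ge d$, their PPI-GD method has complexity $\tilde O((p/\varepsilon)^{d/(2\ell)})$ in the strongly convex setting and $\tilde O((p/\varepsilon^2)^{1+d/(2\ell)})$ in the non-convex setting.

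The losses that motivate these papers are commonly used in far higher dimension. This leaves two basic questions. Can smoothness in the data improve on sampling when $d$ is arbitrary? And do virtual queries achieve anything that queries on the training set cannot? We answer both affirmatively, and we find the optimal exponents.

### A. Main Contributions

1. We give an algorithm, *ray interpolation-based gradient descent* (RI-GD), which interpolates along data-dependent rays instead of on a grid. For losses that are analytic in the data in a nuclear-norm sense, it improves polynomially on SGD and SPIDER, uniformly in $n$, $d$, and $p$.
2. We prove matching lower bounds for all adaptive deterministic and randomized algorithms (Theorems 5 and 6). A harmonic measure $h(\sigma)$ takes over the role that $\ell/d$ plays in [6].
3. We show that virtual queries are necessary for the improvement. So are both the analyticity and the stronger tensor norm in our assumption, in the sense of Proposition 8.
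4. The optimal algorithm has a preprocessing step that uses no oracle calls but is not known to be efficient. We give a polynomial-time variant that still improves both classical exponents (Proposition 7).

**Table I.** Oracle complexity up to subpolynomial factors. The first row assumes Hölder smoothness. The others assume Assumption 2 below, with $h=h(\sigma)$.

| Algorithms | Data dimension | Strongly convex | Non-convex |
|---|---|---|---|
| PPI-GD [6] (upper bound) | $O(\log^\gamma n)$ | $(p/\varepsilon)^{d/(2\ell)}$ | $(p/\varepsilon^2)^{1+d/(2\ell)}$ |
| Training points only (tight) | any | $\varepsilon^{-1}$ | $\varepsilon^{-3}$ |
| Deterministic (tight) | any | $\varepsilon^{-1/(2h)}$ | $\varepsilon^{-2-1/h}$ |
| Randomized (tight) | any | $\varepsilon^{-1/(1+h)}$ | $\varepsilon^{-2-1/(1+h)}$ |
| Polynomial time (upper bound) | any | $\varepsilon^{-2/(2+h)}$ | $\varepsilon^{-2-2/(2+h)}$ |

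### B. Related Literature

The closest works are [5], [6], and the accelerated variant [7], all of which prove upper bounds in low dimension. Nobile, Raviola, and Schaeffer [8] exploit regularity in the data through least-squares control variates. Paing and Jacot [9] study optimization when the cost of a gradient of given accuracy is prescribed. Our task includes determining that cost. Optimal quadrature in fixed dimension is classical [10], and many smoothness classes suffer from the curse of dimensionality [11]. Rank arguments for quadrature lower bounds, related to the one we use, appear in [12].

Karnin and Liberty [13] balance moment tensors to obtain coresets of size $O(\sqrt d/\varepsilon)$ for analytic functions of an inner product on a small ball. This improves on sampling only when $d\ll\varepsilon^{-2}$. We use their argument as one step of our polynomial-time variant. Replacing a training set by synthetic points is known in machine learning as dataset distillation [14]. Our main tensor approximation composes two known steps: Maurey's empirical method [15] and greedy rank-one approximation [16]. Both are developed for symmetric tensors in [17].

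Harmonic measure is known to govern the stability of analytic continuation [18], [19]. We construct near-extremal functions from the Ohsawa–Takegoshi theorem [20], in the manner of Demailly [21]. Our non-convex algorithm uses the recursive estimator of [22], [3]. Our non-convex lower bound adapts the chain constructions of [23], [4] to an algorithm that chooses its own data points.

### C. Outline

Section II defines the model. Section III states the algorithm and the results. Sections IV and V prove the interpolation error bounds and the oracle complexity bounds, respectively.

## II. Formal Model and Setup

### A. Notation

We write $\|\cdot\|$ for the Euclidean norm and $\mathcal X$ for the closed unit ball of $\mathbb R^d$. Tensors carry the entrywise inner product and the Frobenius norm $\|\cdot\|_F$. For a tensor $M$ of order $k$, the norm $\|M\|_{\rm op}$ is the maximum of $\langle M,a_1\otimes\dots\otimes a_k\rangle$ over unit vectors. Its dual is the nuclear norm
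$$\|M\|_*=\min\Big\{\sum_j\prod_{i=1}^k\|a_{j,i}\| : M=\sum_j a_{j,1}\otimes\dots\otimes a_{j,k}\Big\}.$$
For symmetric $M$, Banach's theorem states that $\|M\|_{\rm op}=\max_{\|u\|=1}|\langle M,u^{\otimes k}\rangle|$ (see [24]).

For smooth $g:\mathcal X\to\mathbb R$ and $G:\mathcal X\to\mathbb R^p$, define the seminorms
$$[g]_\sigma=\sup_{k\ge1}\ \sup_{x\in\mathcal X}\frac{\sigma^k}{k!}\|D^kg(x)\|_*,\qquad [G]_\sigma=\sup_{\|v\|\le1}[\langle v,G\rangle]_\sigma. \tag{1}$$

For $s>0$, let $\mathcal D_s=\{z\in\mathbb C:|z|<s\}$ and $\mathcal S_s=\{z\in\mathbb C:\operatorname{dist}(z,[-1,1])<s\}$. Let $\omega_s(z)$ be the probability that planar Brownian motion started at $z\in\mathcal S_s$ meets the closed disc $\overline{\mathcal D}_s$ before leaving $\mathcal S_s$. Our exponents depend on
$$h(s)=\omega_s(1).$$

**Lemma 1.** *The function $h$ is continuous and positive, and $h(s)=1$ if and only if $s\ge1$.*

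The letter $C$ denotes constants that depend at most on $\sigma$ and $s$.

### B. Problem Statement

The algorithm knows the data $x^{(1)},\dots,x^{(n)}\in\mathcal X$, a closed convex set $\mathcal P\subseteq\mathbb R^p$ containing $0$, and the constants in the assumptions below. An oracle call returns $\nabla_\theta f(x;\theta)$ at any chosen $(x,\theta)\in\mathcal X\times\mathcal P$. We write $\bar G=\frac1n\sum_iG(x^{(i)})$ and $F^*=\inf_{\mathcal P}F$, and $\Pi$ denotes the projection onto $\mathcal P$.

In the strongly convex setting, the output must satisfy $\mathbb E F(\theta)-F^*\le\varepsilon$. In the non-convex setting, it must satisfy $\mathbb E\|\mathcal G(\theta)\|\le\varepsilon$, where
$$\mathcal G(\theta)=2L\big(\theta-\Pi(\theta-\nabla F(\theta)/(2L))\big).$$
When $\mathcal P=\mathbb R^p$, as in all our lower bounds, $\mathcal G=\nabla F$.

Let $\Gamma_{\rm ran}(\varepsilon)$ be the least number of oracle calls with which a randomized algorithm meets this requirement for every $n,d,p,\mathcal P$, every dataset, and every admissible loss. Define $\Gamma_{\rm det}$ in the same way for deterministic algorithms. Define $\Gamma_{\rm train}$ for randomized algorithms whose queries all satisfy $x\in\{x^{(1)},\dots,x^{(n)}\}$.

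### C. Assumptions

Fix positive constants $L,\Delta,H,\sigma$, and $\mu\le L$.

1. *(Smoothness in parameters)* Each $\nabla_\theta f(x;\cdot)$ is $L$-Lipschitz on $\mathcal P$, and $F(0)-F^*\le\Delta$.
2. *(Nuclear analyticity in data)* $[\nabla_\theta f(\cdot;\theta)]_\sigma\le H$ for every $\theta\in\mathcal P$.
3. *(Strong convexity, when stated)* Each $f(x;\cdot)$ is $\mu$-strongly convex on $\mathcal P$.

Assumption 2 is stronger than the Hölder assumption of [6]. Proposition 8 shows that some such strengthening is unavoidable.

**Examples.** Let $\mathcal P$ lie in a ball of radius $R$. In each example, $L$, $H$, and $\sigma$ are independent of $d$. Adding a regularizer does not affect Assumption 2.

1. *Least squares.* The gradient in any direction is a product of two linear forms in $x$. Every $\sigma$ is admissible.
2. *Logistic regression.* Absorb the label into $x$, so that $f=\phi(\langle x,\theta\rangle)$ with $\phi(t)=\log(1+e^{-t})$. For unit $v$, the function $g=\phi'(\langle x,\theta\rangle)\langle x,v\rangle$ satisfies $\|D^kg\|_*\le|\phi^{(k+1)}|R^k+k|\phi^{(k)}|R^{k-1}$. Since $\phi'$ is holomorphic on $|\operatorname{Im}t|<\pi$, Cauchy's estimate admits every $\sigma<\pi/R$.
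3. *Neural networks.* Let $\theta=(W,\vartheta)$ with $W\in\mathbb R^{r\times d}$, and let $f=\phi(Wx,x_d,\vartheta)$, where $x_d$ is the label and $\phi$ is a fixed real-analytic function. This covers fixed hidden layers of any depth with analytic activations. The gradient in a unit direction is an analytic function of $2r+1$ linear forms in $x$, each of norm at most $1+R$. By compactness, this function is uniformly bounded on polydiscs of some radius $\varrho$, so Cauchy's estimate admits $\sigma=\varrho/((2r+1)(1+R))$. If $\phi$ is entire, as for GELU networks with squared loss, every $\sigma$ is admissible for every $R$.

## III. Main Results and Discussion

### A. Algorithm

Fix $\theta$ and put $G=\nabla_\theta f(\cdot;\theta)$, so that $\nabla F(\theta)=\bar G$. Let $\mathrm A_kG(u)$ be the $k$th Taylor coefficient of $t\mapsto G(tu)$ at $0$. Its average over the data depends on the data only through the moment tensor
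$$M_k=\frac1n\sum_{i=1}^n (x^{(i)})^{\otimes k}.$$
Using $m$ training points, one can in general approximate $M_k$ only to accuracy of order $m^{-1/2}$. Using $2m$ virtual points, one can reach $1/m$. We then pass from Taylor coefficients to values of $G$ by analytic continuation, and we remove the continuation error by sampling.

Choose $s\in(0,\sigma)$, an integer $m\ge2$, and $\Lambda>1$. Put
$$K=\lceil\log\Lambda/\log(\sigma/s)\rceil,\qquad\tau=1/(m+K).$$
Proposition 3 below supplies weights $\gamma_1,\dots,\gamma_K$. Proposition 4 supplies approximations $\widetilde M_k=\sum_l c_{k,l}u_{k,l}^{\otimes k}$ with $u_{k,l}\in\mathcal X$. We estimate $\mathrm A_k$ by the divided difference
$$\widehat{\mathrm A}_kG(u)=\frac1{k!\,\tau^k}\sum_{j=0}^k(-1)^{k-j}\binom kjG(j\tau u).$$
With $X_1,\dots,X_m$ drawn independently and uniformly from the data, define
$$\mathrm Q_{\rm det}G=G(0)+\sum_{k=1}^K\gamma_k\sum_lc_{k,l}\,\widehat{\mathrm A}_kG(u_{k,l}),$$
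$$\mathrm Q_{\rm ran}G=\mathrm Q_{\rm det}G+\frac1m\sum_{j=1}^m\Big(G(X_j)-G(0)-\sum_{k=1}^K\gamma_k\widehat{\mathrm A}_kG(X_j)\Big).$$

**Algorithm 1 (RI-GD).** The inputs are a rule $\mathrm Q$ and integers $T,B\ge1$.

1. Precompute $\gamma_k$, $c_{k,l}$, and $u_{k,l}$. Set $\theta_0=0$.
2. For $t=0,\dots,T-1$:
   - If $B$ divides $t$, set $g_t=\mathrm Q(\nabla_\theta f(\cdot;\theta_t))$.
   - Otherwise, draw $B$ fresh uniform training points $X_j$ and set $g_t=g_{t-1}+\frac1B\sum_j\big(\nabla_\theta f(X_j;\theta_t)-\nabla_\theta f(X_j;\theta_{t-1})\big)$.
   - Set $\theta_{t+1}=\Pi(\theta_t-g_t/(2L))$.
3. In the strongly convex setting, return $\theta_T$. In the non-convex setting, return $\theta_t$ for a uniformly random $t<T$. The deterministic version instead takes the $t$ that minimizes $\|\theta_{t+1}-\theta_t\|$.

The precomputation depends on neither the loss nor $\theta$. The rules have signed weights, which may be as large as $\exp(O(\log^2m))$ for our choices of $\Lambda$. As in [5], [6], we assume an exact oracle.

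### B. Interpolation Error Bounds

**Theorem 2 (Dimension-free gradient estimation).** *Let $0<s<\sigma$ and $h=h(s)$, and use the tensors of Proposition 4(a). For every dataset and every $G$,*
$$\|\mathrm Q_{\rm det}G-\bar G\|\le C[G]_\sigma\, m^{-h}\quad\text{if }\Lambda=m,$$
$$\big(\mathbb E\|\mathrm Q_{\rm ran}G-\bar G\|^2\big)^{1/2}\le C[G]_\sigma\, m^{-(1+h)/2}\quad\text{if }\Lambda=\sqrt m.$$
*Each rule uses at most $Cm\log^2m$ values of $G$.*

The proof has two ingredients. The first trades the size of the continuation weights against the continuation error.

**Proposition 3.** *Let $0<s<\sigma$ and $h=h(s)$. There are real numbers $\gamma_1,\dots,\gamma_K$, depending only on $\sigma,s,\Lambda$, such that $|\gamma_k|\le\Lambda^{1-h}s^k$ and, for all $G$ and all $x\in\mathcal X$,*
$$\Big\|G(x)-G(0)-\sum_{k=1}^K\gamma_k\mathrm A_kG(x)\Big\|\le C\Lambda^{-h}[G]_\sigma .$$

The second compresses the moment tensors.

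**Proposition 4.** *For every $k,m\ge1$, there are tensors $\widetilde M_k=\sum_{l\le3m}c_lu_l^{\otimes k}$, with $u_l\in\mathcal X$ and $\sum_l|c_l|\le3$, of each of the following kinds.*

*(a) One satisfying $\|M_k-\widetilde M_k\|_{\rm op}\le1/m$.*

*(b) A random one, computable in time polynomial in $n,d,m,k$, satisfying $(\mathbb E\|M_k-\widetilde M_k\|_{\rm op}^2)^{1/2}\le Ck\,m^{-3/4}$.*

### C. Oracle Complexity

In this subsection $h=h(\sigma)$, the constants in the assumptions are fixed, and $\varepsilon\to0$.

**Theorem 5 (Strongly convex setting).** *Under Assumptions 1–3,*
$$\Gamma_{\rm ran}=\varepsilon^{-\frac1{1+h}+o(1)},\qquad\Gamma_{\rm det}=\varepsilon^{-\frac1{2h}+o(1)},\qquad\Gamma_{\rm train}=\varepsilon^{-1+o(1)}.$$

**Theorem 6 (Non-convex setting).** *Under Assumptions 1–2,*
$$\Gamma_{\rm ran}=\varepsilon^{-2-\frac1{1+h}+o(1)},\qquad\Gamma_{\rm det}=\varepsilon^{-2-\frac1h+o(1)},\qquad\Gamma_{\rm train}=\varepsilon^{-3+o(1)}.$$

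RI-GD attains $\Gamma_{\rm ran}$ and $\Gamma_{\rm det}$. The exponents of $\Gamma_{\rm train}$ are the classical ones, and we include them to establish the separation on a single class.

Since $h>0$, virtual queries give a polynomial saving for every radius of analyticity. For $\sigma>1$, the optimal randomized rates are $\varepsilon^{-1/2}$ and $\varepsilon^{-5/2}$, and our bounds match up to logarithmic factors. In the strongly convex setting, deterministic algorithms improve on the exponent of SGD exactly when $h>1/2$.

To compare with [6], suppose that each coordinate of the gradient has seminorm $O(1)$ and that $\Delta=O(p)$. Then $H=O(\sqrt p)$, and Lemma 9 gives the deterministic bounds $\tilde O((p/\varepsilon)^{1/(2h)})$ and $\tilde O((p/\varepsilon^2)^{1+1/(2h)})$. These are the bounds of PPI-GD with $\ell/d$ replaced by $h$, and they hold for all $d$.

**Proposition 7.** *RI-GD with the tensors of Proposition 4(b) needs at most $\varepsilon^{-2/(2+h)+o(1)}$ oracle calls in the strongly convex setting and $\varepsilon^{-2-2/(2+h)+o(1)}$ in the non-convex setting. Given the projection $\Pi$ and the data-independent numbers $\gamma_k$, its running time in real arithmetic is polynomial in $n,d,p,1/\varepsilon$.*

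**Proposition 8.** *Suppose that (1) is weakened in either of two ways: (i) the nuclear norm is replaced by the Frobenius norm, or (ii) $k$ ranges only over $1,\dots,\ell$ for a fixed $\ell$. Then $\Gamma_{\rm ran}=\Omega(\varepsilon^{-1})$ in the strongly convex setting and $\Gamma_{\rm ran}=\Omega(\varepsilon^{-3})$ in the non-convex setting.*

The hard losses in case (i) are quadratic in the data. In particular, Hölder smoothness of any order gives no dimension-free improvement over sampling.

## IV. Proofs of Interpolation Error Bounds

**Proof of Lemma 1.** If $s\ge1$, the path starts in $\overline{\mathcal D}_s$. If $s<1$, it can follow the real axis closely in either direction with positive probability, so $0<h(s)<1$.

For continuity, fix $s_0\le1$ and stop the path when it first meets $\overline{\mathcal D}_{s_0}\cup\partial\mathcal S_{s_0}$. Almost surely, it does not stop at $\pm is_0$, the only points common to the two sets. Until a slightly later time, it therefore stays at positive distance from one of the sets. By the cone condition, it immediately crosses the other, into the open disc or into the exterior of $\overline{\mathcal S}_{s_0}$. Hence the outcome is almost surely the same for all $s$ near $s_0$, and dominated convergence applies. ∎

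Next, we construct the continuation weights.

**Proof of Proposition 3.** Let $\mathcal V$ be the real vector space of smooth functions $\varphi:[-1,1]\to\mathbb R$ with $\varphi(0)=0$ and
$$N(\varphi)=\sup_{k\ge1,\ |t|\le1}\sigma^k|\varphi^{(k)}(t)|/k!<\infty.$$
Write $\varphi_k=\varphi^{(k)}(0)/k!$. The Taylor series at the points of $[-1,1]$ extend $\varphi$ holomorphically to $\mathcal S_\sigma$. Summing these series and using $(s/\sigma)^K\le1/\Lambda$ gives
$$b:=\sup_{\mathcal S_s}|\varphi|\le CN(\varphi),\qquad a:=\sup_{\mathcal D_s}|\varphi|\le\sum_{k=1}^K|\varphi_k|s^k+\frac{CN(\varphi)}\Lambda .$$
Since $\log|\varphi|$ is subharmonic, $|\varphi(1)|\le a^hb^{1-h}$. This is the two-constants theorem [19]. Moreover,
$$a^hb^{1-h}=(\Lambda^{1-h}a)^h(\Lambda^{-h}b)^{1-h}\le\Lambda^{1-h}a+\Lambda^{-h}b.$$
Therefore $|\varphi(1)|\le\mathsf N(\varphi,(\varphi_k)_{k\le K})$, where $\mathsf N$ is the seminorm on $\mathcal V\times\mathbb R^K$ defined by
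$$\mathsf N(\varphi,y)=C\Lambda^{-h}N(\varphi)+\Lambda^{1-h}\sum_{k=1}^K|y_k|s^k.$$

By the Hahn–Banach theorem, the functional $(\varphi,(\varphi_k)_k)\mapsto\varphi(1)$ extends to a linear functional $E(\varphi)+\sum_k\gamma_ky_k$ on $\mathcal V\times\mathbb R^K$ that is dominated by $\mathsf N$. Setting $\varphi=0$ gives the bound on $\gamma_k$. Setting $y=0$ gives
$$\Big|\varphi(1)-\sum_k\gamma_k\varphi_k\Big|=|E(\varphi)|\le C\Lambda^{-h}N(\varphi).$$
Apply this to $\varphi(t)=\langle v,G(tx)-G(0)\rangle$ for unit vectors $v$. This function satisfies $N(\varphi)\le[G]_\sigma$. ∎

**Proof of Proposition 4.** For any tensor $S$, the average of $\|S+x^{\otimes k}-M_k\|_F^2$ over the data points $x$ is at most $\|S\|_F^2+1$. Choosing $m$ data points successively, each minimizing this quantity, gives an average $\widehat M$ of $m$ tensors $x^{\otimes k}$ such that
$$R=M_k-\widehat M\quad\text{satisfies}\quad\|R\|_F^2\le1/m.$$
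This step needs only the numbers $\langle x^{(i)},x^{(j)}\rangle^k$.

(a) Put $R_0=R$. By Banach's theorem, there is a unit vector $u_j$ for which $c_j=\langle R_j,u_j^{\otimes k}\rangle$ satisfies $|c_j|=\|R_j\|_{\rm op}$. Put $R_{j+1}=R_j-c_ju_j^{\otimes k}$. Then $\|R_{j+1}\|_F^2=\|R_j\|_F^2-c_j^2$, so $\sum_{j<m}c_j^2\le1/m$. Hence $\sum_{j<m}|c_j|\le1$, and some $j<m$ has $\|R_j\|_{\rm op}\le1/m$. Take $\widetilde M_k=M_k-R_j$.

(b) Let $r=\lceil\sqrt m\rceil$. View $R$ as a $d\times d^{k-1}$ matrix, and let $P$ project onto its top $r$ left singular vectors, with $P=I$ if $d\le r$. If $R=\sum_iw_i(x^{(i)})^{\otimes k}$, these are eigenvectors of $\sum_{i,j}w_iw_j\langle x^{(i)},x^{(j)}\rangle^{k-1}x^{(i)}x^{(j)\mathsf T}$, so $P$ is efficiently computable. The matrix $(I-P)R$ has spectral norm at most $\|R\|_F/\sqrt r$. Telescoping over the $k$ modes and using symmetry,
$$\|R-P^{\otimes k}R\|_{\rm op}\le k/\sqrt{rm}. \tag{2}$$

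We now compress the projected data $y_i=Px^{(i)}$ by halving, as in [13]. Given vectors of norm at most one, the Gram–Schmidt walk [25] finds in polynomial time random signs whose signed sum is $O(1)$-subgaussian in every direction. It needs only their Gram matrix. Apply it to the tensors $y_i^{\otimes k}$, and call the signed sum $Y$.

For unit $u,u'$ we have $|\langle Y,u^{\otimes k}-u'^{\otimes k}\rangle|\le k\|u-u'\|\,\|Y\|_{\rm op}$. Thus $\|Y\|_{\rm op}$ is at most twice the maximum of $|\langle Y,u^{\otimes k}\rangle|$ over a $1/(2k)$-net of the unit sphere of the range of $P$. Such a net needs at most $(1+4k)^r$ points, so $\mathbb E\|Y\|_{\rm op}^2\le Cr\log(2k)$.

Keep the smaller sign class, double its weights, and repeat. Round $j=0,1,\dots$ changes the weighted tensor by $\pm(2^j/n)Y$, and we perform it only if $n/2^j>m$. The factors $2^j/n$ therefore sum to at most $2/m$. The result $M'$ has at most $m$ terms and total weight at most one, and
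$$\big(\mathbb E\|P^{\otimes k}M_k-M'\|_{\rm op}^2\big)^{1/2}\le C\sqrt{r\log(2k)}/m. \tag{3}$$
Take $\widetilde M_k=\widehat M-P^{\otimes k}\widehat M+M'$. Then $M_k-\widetilde M_k$ is the sum of the tensors bounded in (2) and (3). ∎

**Proof of Theorem 2.** We may assume $[G]_\sigma\le1$. Apply the mean value theorem for divided differences to $t\mapsto\langle v,G(tu)\rangle$ for each unit $v$. This gives
$$\|\widehat{\mathrm A}_kG(u)-\mathrm A_kG(u)\|\le k(k+1)\tau\sigma^{-k-1}.$$
Since $|\gamma_k|\le\Lambda^{1-h}s^k$ and $s<\sigma$, replacing $\widehat{\mathrm A}_k$ by $\mathrm A_k$ changes either rule by at most $C\Lambda^{1-h}/m$.

Make this replacement, and let $J(x)$ be the remainder in Proposition 3, so that $\|J(x)\|\le C\Lambda^{-h}$. The errors of the two rules become
$$E-\bar J\qquad\text{and}\qquad E+\frac1m\sum_jJ(X_j)-\bar J,$$
where the vector $E$ is given, with $g=\langle v,G\rangle$, by
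$$\langle v,E\rangle=\sum_k\frac{\gamma_k}{k!}\langle D^kg(0),\widetilde M_k-M_k\rangle .$$
Put $\mathsf e=1/m+\sum_k(s/\sigma)^k\|M_k-\widetilde M_k\|_{\rm op}$. By the duality of the two tensor norms, $\|E\|\le\Lambda^{1-h}\mathsf e$. Hence
$$\begin{aligned}\|\mathrm Q_{\rm det}G-\bar G\|&\le C(\Lambda^{1-h}\mathsf e+\Lambda^{-h}),\\ \big(\mathbb E\|\mathrm Q_{\rm ran}G-\bar G\|^2\big)^{1/2}&\le C(\Lambda^{1-h}\mathsf e+\Lambda^{-h}m^{-1/2}).\end{aligned} \tag{4}$$
Proposition 4(a) gives $\mathsf e\le C/m$, and the stated choices of $\Lambda$ yield the bounds. The rules use $O(mK^2)$ values, and $K\le C\log m$. ∎

## V. Proofs of Oracle Complexity

### A. Upper Bounds

The following reduction is standard. We include a proof because our rules are biased.

**Lemma 9.** *Suppose that each use of $\mathrm Q$ in Algorithm 1 costs at most $N$ calls and has mean square error at most $\delta^2$.*

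*(a) In the strongly convex setting, if $\delta^2=\mu\varepsilon/6$ and $\varepsilon\le\Delta$, then $O(N(L/\mu)\log(2\Delta/\varepsilon))$ calls suffice. The algorithm is deterministic if $\mathrm Q$ is.*

*(b) In the non-convex setting, if $\delta=\varepsilon/6$, then $O(N+\sqrt N L\Delta/\varepsilon^2)$ calls suffice. If $\mathrm Q$ is deterministic, a deterministic algorithm needs $O(N+NL\Delta/\varepsilon^2)$ calls.*

**Proof.** Put $e_t=g_t-\nabla F(\theta_t)$ and $\xi_t=\theta_{t+1}-\theta_t$. Smoothness and Young's inequality give
$$F(\theta_{t+1})\le F(\theta_t)+\langle g_t,\xi_t\rangle+L\|\xi_t\|^2+\frac{\|e_t\|^2}{2L}. \tag{5}$$

(a) Take $B=1$. The step $\xi_t$ minimizes $\langle g_t,\xi\rangle+L\|\xi\|^2$ among feasible steps. Compare it with $\xi=\alpha(\theta^*-\theta_t)$, where $\theta^*$ is the minimizer and $\alpha=\mu/(3L)$. Young's inequality and strong convexity give
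$$\begin{aligned}F(\theta_{t+1})&\le F(\theta_t)+\langle\nabla F(\theta_t),\xi\rangle+\tfrac{3L}2\|\xi\|^2+\|e_t\|^2/L\\&\le F(\theta_t)-\alpha(F(\theta_t)-F^*)+\|e_t\|^2/L.\end{aligned}$$
Thus $\mathbb EF(\theta_T)-F^*\le(1-\alpha)^T\Delta+3\delta^2/\mu$. Take $T=\lceil\alpha^{-1}\log(2\Delta/\varepsilon)\rceil$.

(b) Take $T=\lceil L\Delta/\delta^2\rceil$. Put $S_1=L^2\sum_{t<T}\mathbb E\|\xi_t\|^2$ and $S_2=\sum_{t<T}\mathbb E\|e_t\|^2$. The projection satisfies $\langle g_t,\xi_t\rangle\le-2L\|\xi_t\|^2$, so summing (5) gives $S_1\le T\delta^2+S_2/2$.

When $B$ does not divide $t$, the difference $e_t-e_{t-1}$ has conditional mean zero and conditional second moment at most $L^2\|\xi_{t-1}\|^2/B$. Each such difference affects at most $B$ errors, so $S_2\le T\delta^2+S_1$. Hence $S_1\le3T\delta^2$ and $S_2\le4T\delta^2$.

Since $\Pi$ is nonexpansive, $\|\mathcal G(\theta_t)\|\le2L\|\xi_t\|+\|e_t\|$. The output therefore has expected stationarity measure at most $(2\sqrt3+2)\delta\le\varepsilon$. For a deterministic rule with $B=1$, the same bound holds at the shortest step, because $\|e_t\|\le\delta$ for every $t$. The cost is at most $\lceil T/B\rceil N+2BT$. Take $B=\lceil\sqrt N\rceil$ or $B=1$. ∎

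### B. Lower Bounds

In this subsection, fix $s>\sigma$ and put $h=h(s)$. We first construct functions that separate many orthogonal data points at little cost in seminorm. For a univariate function $\psi$, write $\psi(x)=(\psi(x_1),\dots,\psi(x_d))$. From here on, $e_i$ denotes the $i$th standard basis vector.

**Lemma 10.** *For every $\Lambda\ge1$, there are a real-analytic $\psi$ on $[-1,1]$ and a point $t_*\in[-1,1]$ with $t_*\psi(t_*)=1$ and $|\psi(t)|\le C|t|$, such that the following holds. For every $d$ and every $V\in\mathbb R^{d\times d}$ with rows $V_i$, the function $g_V(x)=\psi(x)^{\mathsf T}Vx$ satisfies*
$$[g_V]_\sigma\le C\Big(\Lambda^h\max_i\|V_i\|+\Lambda^{h-1}\sum_i\|V_i\|\Big). \tag{6}$$

**Proof.** We use the one-variable Ohsawa–Takegoshi theorem [20]. If $\phi$ is subharmonic on a bounded domain $\mathcal S\subset\mathbb C$ and finite at $z_0$, then there is a holomorphic $\chi$ on $\mathcal S$ with $\chi(z_0)=1$ and $\int_{\mathcal S}|\chi|^2e^{-\phi}\le C_{\mathcal S}e^{-\phi(z_0)}$. The constant does not depend on $\phi$.

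The function $\omega_s$ is continuous on $\mathcal S_s$, equals its maximum $1$ on the disc, and is harmonic off the closed disc. It is therefore superharmonic. Taking $\phi=-2\omega_s\log\Lambda$ and $z_0=1$ gives
$$\chi(1)=1,\qquad\int_{\mathcal S_s}|\chi|^2\le C\Lambda^{2h},\qquad\int_{\mathcal D_s}|\chi|^2\le C\Lambda^{2h-2}.$$
Replacing $\chi(z)$ by $(\chi(z)+\overline{\chi(\bar z)})/2$ preserves these properties and makes $\chi$ real on the real axis.

Let $\kappa=\min\{1,(s-\sigma)/2\}$. For $t\in[-1,1]$, put $\Lambda_t=\Lambda^{h-1}$ if $|t|\le\kappa$, and $\Lambda_t=\Lambda^h$ otherwise. The mean value inequality on discs of radius $\kappa$ gives $|\chi(z)|\le C\Lambda_t$ whenever $|z-t|\le\sigma$.

Let $t_*$ maximize $|\chi|$ on $\{\kappa\le|t|\le1\}$, so that $|\chi(t_*)|\ge1$. Set
$$\psi(t)=\frac{t\,\chi(t)}{t_*^2\,\chi(t_*)}.$$
Then $t_*\psi(t_*)=1$. Also $|\psi(t)|\le C|t|$, because $|\chi|\le C$ on $[-\kappa,\kappa]$. Cauchy's estimate gives $|\psi^{(k)}(t)|\le Ck!\,\sigma^{-k}\Lambda_t$ for all $k\ge0$.

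The $k$th derivative of $\psi(x_i)\langle V_i,x\rangle$ is a sum of $k+1$ rank-one tensors. Its nuclear norm is at most
$$\|V_i\|\big(|\psi^{(k)}(x_i)|+k|\psi^{(k-1)}(x_i)|\big)\le Ck!\,\sigma^{-k}\Lambda_{x_i}\|V_i\|.$$
A point of $\mathcal X$ has at most $\kappa^{-2}$ coordinates exceeding $\kappa$ in absolute value. Summing over $i$ proves (6). ∎

Next, we use these functions to hide the mean of a vector field. The key fact is that each query probes a rank-one matrix, whereas the mean corresponds to the identity matrix.

**Lemma 11.** *Let $m\ge1$, $n=d=16m$, and $q\ge d^2$. In each case below, there is a dataset with the stated property.*

*(a) There is a random map $Z:\mathcal X\to\mathbb R^q$ with $\|\bar Z\|=1$, $\sup\|Z\|\le C\sqrt m$, and $[Z]_\sigma\le Cm^{(1+h)/2}$. If a deterministic procedure evaluates $Z$ at no more than $m$ adaptively chosen points and outputs $w$ with $\|w\|\le1$, then*
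$$\mathbb P\big(\langle\bar Z,w\rangle\ge1/2\big)\le32/q. \tag{7}$$

*(b) For procedures that evaluate only at training points, the same holds with $[Z]_\sigma\le C\sqrt m$.*

*(c) For any $m$ points of $\mathcal X$, there is a scalar function $g$ that vanishes at them and satisfies $\bar g=1$, $\sup|g|\le C$, and $[g]_\sigma\le Cm^h$.*

**Proof.** (a) Apply Lemma 10 with $\Lambda=\sqrt d$, and take $x^{(i)}=t_*e_i$. Define
$$\Phi(x)=\sqrt d\,\psi(x)x^{\mathsf T}\in\mathbb R^{d\times d}\subseteq\mathbb R^q.$$
Then $\Phi(x^{(i)})=\sqrt d\,e_ie_i^{\mathsf T}$, so $\bar\Phi=I/\sqrt d$ is a unit vector. Also $\|\Phi(x)\|\le C\sqrt d$. If $\|V\|_F\le1$, then $\sum_i\|V_i\|\le\sqrt d$, so (6) gives $[\Phi]_\sigma\le Cd^{(1+h)/2}$. Let $Z=U\Phi$, where $U$ is a Haar-distributed orthogonal matrix on $\mathbb R^q$.

Let $\mathcal L$ be the span of the values of $\Phi$ at the queried points. Every $Y\in\mathcal L$ has rank at most $m$, so $|\operatorname{tr}Y|\le\sqrt m\,\|Y\|_F$. The projection $P_{\mathcal L}\bar\Phi$ therefore has norm at most $\sqrt{m/d}=1/4$.

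Given the answers, the restriction of $U$ to $\mathcal L^\perp$ is a uniformly random isometry onto $(U\mathcal L)^\perp$. This follows by induction, since each new answer reveals only the image of one vector determined by the earlier answers. Hence $\bar Z=UP_{\mathcal L}\bar\Phi+\zeta$, where $\zeta$ is conditionally uniform on a sphere of radius at most one in a space of dimension at least $q/2$. Thus $\mathbb E\langle\zeta,w\rangle^2\le2/q$. The event in (7) requires $\langle\zeta,w\rangle\ge1/4$, so Markov's inequality proves (7).

(b) Take $x^{(i)}=e_i$ and $\Phi(x)=\sqrt d\,x$, so that $[\Phi]_\sigma=\sigma\sqrt d$. The space $\mathcal L$ is spanned by at most $m$ coordinate vectors, so again $\|P_{\mathcal L}\bar\Phi\|\le1/4$. The rest of the argument is unchanged.

(c) Apply Lemma 10 with $\Lambda=d$, and take $x^{(i)}=t_*e_i$. Let $V$ be the orthogonal projection onto the orthogonal complement of the $m$ given points. Then $g_V$ vanishes at these points, $|g_V|\le C$, and $\bar g_V=\operatorname{tr}V/d\ge1/2$. The rows of $V$ have norm at most one, so (6) gives $[g_V]_\sigma\le Cd^h$. Take $g=g_V/\bar g_V$. ∎

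For the non-convex setting, we build a loss that forces the algorithm to find $T$ such means in sequence.

**Lemma 12.** *There are absolute constants $c_0,C_0>0$ with the following property. Let $Z_1,\dots,Z_T:\mathcal X\to\mathbb R^q$ have unit means $u_t=\bar Z_t$ and satisfy $\sup\|Z_t\|\le b$ and $[Z_t]_\sigma\le\lambda$. For $\theta=(\theta^1,\dots,\theta^T)\in\mathbb R^{qT}$, put*
$$\rho_t=\frac{\theta^t}{\sqrt{1+\|\theta^t\|^2}},\qquad y_t=\langle u_t,\rho_t\rangle.$$
*Then there is a loss $f$ such that:*

*(a) $\nabla_\theta f(x;\cdot)$ is $C_0b$-Lipschitz, $[\nabla_\theta f(\cdot;\theta)]_\sigma\le C_0\lambda$, and $F(0)-F^*\le2T$.*

*(b) If $y_T<1/2$, then $\|\nabla F(\theta)\|\ge c_0$.*

*(c) On the open set where $y_j<1/2$ for all $j\ge t$, the function $f(x;\cdot)$ equals a globally defined smooth function $f_t(x;\cdot)$ that is determined by $x$, the maps $Z_1,\dots,Z_{t-1}$, and the single vector $Z_t(x)$.*

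**Proof.** Fix a smooth nondecreasing function $\beta$ that equals $0$ on $(-\infty,1/2]$ and $\pi/2$ on $[3/4,\infty)$. Let $\Psi=\sin^2\beta$, $\Psi_t=\Psi(y_t)$, and $\Psi_0=1$. Put $C_1=1+2\max\Psi'$, $r_0=4\sqrt{C_1}$, and $\eta=1/(4r_0^2)$. Define
$$F(\theta)=\frac\eta2\|\theta\|^2-\sum_{t=1}^T\Psi_{t-1}(1+y_t),\qquad w_t=\Psi_{t-1}\prod_{j=t}^T(1-\Psi_j),$$
$$f(x;\theta)=F(\theta)-\sum_{t=1}^Tw_t\langle Z_t(x)-u_t,\rho_t\rangle .$$
The empirical average of $f$ is indeed $F$.

(a) We have $F(0)=-1$ and $F\ge-2T$. In the rest of this part, primes denote derivatives in $\theta$ along a unit direction $v=(v^1,\dots,v^T)$, and all constants are absolute. The first and second derivatives of $\rho_t$, $y_t$, $\Psi_t$, and $\beta_t=\beta(y_t)$ are bounded by $C\|v^t\|$ and $C\|v^t\|^2$, respectively. In particular, $|F''|\le C$.

To control the weights $w_t$, consider the unit vector
$$\Xi=\bigotimes_{t=1}^T(\cos\beta_t,\sin\beta_t),$$
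whose entries are indexed by $\iota\in\{0,1\}^T$. Set $\iota_0=1$. Then $w_t$ is the sum of $\Xi(\iota)^2$ over those $\iota$ whose last nonzero entry is at position $t-1$. These index sets are disjoint, so
$$\sum_tw_t\le1,\qquad\sum_t|w_t'|\le2\|\Xi'\|,\qquad\sum_t|w_t''|\le2\|\Xi'\|^2+2\|\Xi''\|.$$
Let $\Xi_I$ be obtained from $\Xi$ by replacing each factor with index $t\in I$ by $(-\sin\beta_t,\cos\beta_t)$. The vectors $\Xi_I$ are orthonormal, and
$$\Xi'=\sum_t\beta_t'\Xi_{\{t\}},\qquad\Xi''=\sum_t\beta_t''\Xi_{\{t\}}+2\sum_{j<t}\beta_j'\beta_t'\Xi_{\{j,t\}}-\sum_t(\beta_t')^2\,\Xi .$$
Both vectors have norm at most $C$. Consequently, $\sum_t\|(w_t\rho_t)'\|\le C$ and $\sum_t\|(w_t\rho_t)''\|\le C$.

The first bound gives $[f']_\sigma\le C_0\lambda$, since the seminorm vanishes on functions that are constant in $x$. The second gives $|f''|\le C+C(b+1)\le C_0b$, since $b\ge1$.

(b) Let $t$ be the first index with $y_t<3/4$, so that $\Psi_{t-1}=1$. Write $y=y_t$ and $r=\sqrt{1+\|\theta^t\|^2}$. Then $y^2\le\|\rho_t\|^2=1-r^{-2}$. The $t$th block of $\nabla F$ is
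$$\xi=\eta r\rho_t-\frac cr(u_t-y\rho_t),$$
where $c=1+\Psi'(y)(1+y_{t+1})$ for $t<T$ and $c=1$ for $t=T$. In both cases $1\le c\le C_1$.

If $r\ge r_0$, then
$$\langle\xi,\rho_t\rangle=\eta r(1-r^{-2})-\frac{cy}{r^3}\ge\frac1{8r_0}-\frac{C_1}{r_0^3}=\frac1{16r_0}.$$
If $r<r_0$, consider
$$-\langle\xi,u_t\rangle=\frac cr(1-y^2)-\eta ry.$$
For $y\le0$, this is at least $r_0^{-3}$. For $0<y<3/4$, it is at least $\frac7{16r_0}-\frac3{16r_0}$. Since $r_0\ge4$, we may take $c_0=r_0^{-3}$.

(c) On this set, $\Psi_j=0$ for $j\ge t$. Hence $w_t=\Psi_{t-1}$, and $w_j=0$ for $j>t$. For $j<t$, the weight $w_j$ involves only $y_1,\dots,y_{t-1}$. The two terms with index $t$ add up to $-\Psi_{t-1}(1+\langle Z_t(x),\rho_t\rangle)$, in which $u_t$ has cancelled. The resulting formula defines $f_t$. ∎

### C. Proofs of the Main Theorems

We treat the three classes of algorithms together. Define
$$\nu_{\rm ran}(s)=\frac{1+h(s)}2,\qquad\nu_{\rm train}(s)=\frac12,\qquad\nu_{\rm det}(s)=h(s).$$

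For every $s<\sigma$, each class has a gradient rule with root mean square error $\delta$ and cost
$$N=O\big((H/\delta)^{1/\nu(s)}\log^2(H/\delta)\big)\qquad\text{as }\delta\to0. \tag{8}$$
For $\nu_{\rm ran}$ and $\nu_{\rm det}$, this is Theorem 2. For $\nu_{\rm train}$, use the sample mean and the bound $\|G(x)-G(0)\|\le H/\sigma$.

For every $s>\sigma$, Lemma 11 provides maps with seminorm at most $\lambda=Cm^{\nu(s)}$. Their supremum norm is at most $b=C\sqrt m$ in the two randomized cases, and at most $b=C$ in the deterministic case.

By Lemma 1, $\nu$ is continuous and positive. It therefore suffices to prove the upper bounds for each $s<\sigma$ and the lower bounds for each $s>\sigma$. In the lower bounds, we fix the random seed of the algorithm and average over it at the end.

**Proof of Theorem 5.** Lemma 9(a) and (8) give the upper bound $\varepsilon^{-1/(2\nu(s))}$, up to logarithmic factors.

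For the lower bound, put $a=\sqrt{6\mu\varepsilon}$, and let $m$ be the largest integer with $a\lambda\le H$. Then $m\asymp\varepsilon^{-1/(2\nu(s))}$. For a map $Z$ with unit mean and $[Z]_\sigma\le\lambda$, let
$$f(x;\theta)=\frac\mu2\|\theta\|^2-a\langle Z(x),\theta\rangle,\qquad\text{so that}\qquad F(\theta)-F^*=3\varepsilon\,\|\mu\theta/a-\bar Z\|^2.$$
Assumptions 1–3 hold once $3\varepsilon\le\Delta$. An oracle call is equivalent to one evaluation of $Z$. Suppose that the algorithm makes at most $m$ calls.

In the randomized cases, take $Z$ from Lemma 11(a) or (b). Apply (7) to the normalized output $w=\theta/\|\theta\|$, with $w=0$ if $\theta=0$. With probability at least $1/2$, we have $\langle\bar Z,w\rangle<1/2$, and then $\|\mu\theta/a-\bar Z\|^2\ge3/4$. The expected error is thus at least $9\varepsilon/8$.

In the deterministic case, answer every query with $\mu\theta$. Then take $Z=gu$, where $g$ comes from Lemma 11(c) for the queried points and $u$ is a unit vector orthogonal to the output. All answers are correct for this loss, and the error is at least $3\varepsilon$. ∎

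**Proof of Theorem 6.** Up to logarithmic factors, Lemma 9(b) and (8) give the upper bound $\varepsilon^{-2-1/(2\nu(s))}$ in the randomized cases and $\varepsilon^{-2-1/\nu(s)}$ in the deterministic case. In the randomized cases, the additive term $N$ is dominated because $\nu\ge1/2$.

For the lower bound, put $a=4\varepsilon/c_0$, and let $m$ be the largest integer with $aC_0\lambda\le H$. Then $m\asymp\varepsilon^{-1/\nu(s)}$. Set
$$\varrho=aC_0b/L,\qquad T=\lfloor\Delta/(2a\varrho)\rfloor .$$
Since $b=O(1/\varepsilon)$, we have $T\asymp\varepsilon^{-2}/b\to\infty$. For $f$ as in Lemma 12, the loss $a\varrho f(x;\theta/\varrho)$ satisfies Assumptions 1–2, and its gradients are those of $f$ multiplied by $a$.

We work with the unscaled loss $f$. By Lemma 12(b), it suffices to show that an algorithm with fewer than $mT$ calls outputs a point with $y_T<1/2$ with probability at least $1/2$. The scaled gradient then has expected norm at least $2\varepsilon$. Pad the algorithm so that its output is query number $mT$, and split the queries into $T$ consecutive phases of length $m$.

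In the randomized cases, let $Z_1,\dots,Z_T$ be independent maps from Lemma 11(a) or (b), with $q\ge\max\{d^2,64mT^2\}$. Consider an auxiliary run in which the queries of phase $t$ are answered using $f_t$. (If necessary, extend the algorithm arbitrarily to such answers.)

Fix a query in phase $t$ and an index $j\ge t$. Conditionally on all maps other than $Z_j$, the vector $\rho_j$ of this query is computed from at most $m$ evaluations of $Z_j$. By (7), $\mathbb P(y_j\ge1/2)\le32/q$. There are at most $mT^2$ such pairs, so with probability at least $1/2$ all of them satisfy $y_j<1/2$. On that event, Lemma 12(c) and induction show that the auxiliary run is the true run. In particular, the output has $y_T<1/2$.

In the deterministic case, take $q>\max\{d^2,mT\}$. Answer the queries of phase $t$ using $f_t$ with $Z_t(x)=0$. At the end of that phase, define $Z_t=g_tu_t$. Here $g_t$ comes from Lemma 11(c) for the data points queried in the phase, and $u_t$ is a unit vector orthogonal to the $t$th block of every query so far. Each query of phase $t$ then has $Z_t(x)=0$ and $y_j=0$ for all $j\ge t$. By Lemma 12(c), all answers are correct for the final loss, and the output has $y_T=0$.

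The resulting lower bound is $mT\asymp\varepsilon^{-2}m/b$. This has order $\varepsilon^{-2-1/(2\nu(s))}$ when $b=C\sqrt m$, and order $\varepsilon^{-2-1/\nu(s)}$ when $b=C$. ∎

**Proof of Proposition 7.** Fix $s<\sigma$. Conditionally on the preprocessing, (4) holds for every $G$ with $[G]_\sigma\le1$, so it applies at every iterate. Proposition 4(b) gives $(\mathbb E\,\mathsf e^2)^{1/2}\le Cm^{-3/4}$. With $\Lambda=m^{1/4}$, the rule $\mathrm Q_{\rm ran}$ has root mean square error at most $CHm^{-(2+h(s))/4}$. Apply Lemma 9 and let $s\uparrow\sigma$. ∎

**Proof of Proposition 8.** Take $t_*=1$ and a matrix $V$ with $\|V\|_F\le1$.

In case (i), let $\psi(t)=t$. Then $g_V(x)=x^{\mathsf T}Vx$ has first and second derivatives of Frobenius norm at most $2$, and its higher derivatives vanish.

In case (ii), let $\psi$ be smooth, with $\psi=0$ on $[-1/2,1/2]$ and $\psi(1)=1$. At any point of $\mathcal X$, at most four summands of $g_V$ have a nonzero derivative. Hence $\|D^kg_V\|_*=O(1)$ for $k\le\ell$.

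In both cases, the proof of Lemma 11(a) gives a map of weakened seminorm $O(\sqrt m)$ that satisfies (7) for arbitrary queries. Lemma 12 uses only that the seminorm vanishes on constants. The lower bound proofs of Theorems 5 and 6 therefore apply with $\nu=1/2$. ∎

## VI. Conclusion

For losses that are analytic in the data in the nuclear norm, virtual queries reduce the oracle complexity of ERM by a polynomial factor, with no restriction on the data dimension. Queries on the training set alone cannot do so. The optimal deterministic and randomized exponents, in both the strongly convex and non-convex settings, are determined by the single harmonic measure $h(\sigma)$.

Three questions remain open. We do not know whether the optimal exponents can be attained in polynomial time, which would follow from an efficient version of Proposition 4(a). We have not optimized the dependence on the condition number. Finally, our rules rely on an exact oracle, and it would be useful to know how much of the improvement survives at limited precision.
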